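\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{mechanism}{Mechanism}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Out-of-Order Segment Placement for Crowdsourced Video Streaming: Online Sorting in a Sliding Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In crowdsourced mobile streaming, successive auctions give a user segments at different bitrates, and each drop in bitrate during playback costs him utility. We ask how much of this loss he can avoid by choosing \emph{which} segment each downloader fetches. The choice is irrevocable, may deviate from the playback order by at most $D$ positions, and may leave no segment out. With disjoint batches this is online sorting, whose competitive ratio is logarithmic even for three values or for uniform random inputs. We show that a sliding window removes both logarithms on long streams. For every bitrate sequence fixed in advance, a randomized rule is constant-competitive in the expected number of bitrate switches, whereas every deterministic rule loses a factor $\Omega(\log D)$. For i.i.d.\ bitrates with any unknown bounded distribution, another rule is constant-competitive in the expected degradation. For $Z\ge3$ evenly spaced bitrates and $z$ of order $\min\{Z,\sqrt D\}$, the optimal worst-case degradation per segment is $\Theta(z/D)$ with randomization and $\Theta(z\log_z D/D)$ without it. When valuations and costs, apart from degradation, do not depend on earlier outcomes, our first rule makes the Vickrey-score auction efficient and truthful over the whole horizon up to $O(z/D)$ per segment.
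\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In a crowdsourced mobile streaming (CMS) system, nearby users download video segments for one another. Tang \emph{et al.}~\cite{tang} proposed that each downloader sell his next downloads through a Vickrey-score auction, which determines the receiver, the bitrate, and the payment of every segment. Under a condition on the marginal scores, each auction is truthful and efficient. They observed that the welfare over many auctions can nevertheless be suboptimal, and they proposed an experimentally tuned rule for abstaining from some auctions.

One cause is the \emph{quality degradation loss}. A cheap downloader should supply a high bitrate and an expensive one a low bitrate. If the two alternate, the receiver either suffers repeated drops or buys bitrates that do not suit the downloaders.

However, the user experiences drops in the \emph{playback} order, while the downloaders determine only the \emph{downloading} order. The model of~\cite{tang} treats these orders as equal, although its protocol does not require this: a winner simply sends the auctioneer the URL of a segment. A user could ask the cheap downloader for one stretch of the video and the expensive downloader for another. This leads to our question. \emph{How much degradation is unavoidable if a winner may name any missing segment within $D$ positions of his place in the downloading order?}

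\subsection{Solution Approach and Contribution}

The difficulty is that a reserved stretch must be completed even if its downloader never returns. A natural approach is to cut the video into batches of $D$ segments and fill each batch by \emph{online sorting}~\cite{aamand}. This costs a factor $\Omega(\log D)$ even for three bitrates~\cite{abrahamsen} and even for uniform random inputs~\cite{hu}. Spare cells that are never filled remove this factor~\cite{abrahamsen,hermansen}, but a video has no spare segments.

We show that overlapping the batches can replace the spare cells. For worst-case inputs, the overlap helps only in combination with randomization. Our contributions are as follows; see also Table~\ref{tab}.

\begin{itemize}
\item \emph{Constant Ratio for Bitrate Switches:} On every sequence fixed in advance, with any number of bitrates, a randomized rule makes in expectation at most a constant times as many switches as the best clairvoyant placement with the same window, plus $O(D)$ (Theorem~\ref{thm:switch}). Deterministic rules and batch rules have ratio $\Omega(\log D)$ (Corollary~\ref{cor}).

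\item \emph{Tight Worst-Case Degradation:} For evenly spaced bitrates, we determine the optimal deterministic and randomized degradation per segment up to absolute constants, for all $Z\ge3$ and $D\ge36$ (Theorem~\ref{thm:rate}). Along the way, we find the optimal cost of ordinary online sorting on $Z$ evenly spaced values (Proposition~\ref{prop:batch}).

\item \emph{Constant Ratio for I.I.D.\ Bitrates:} A single rule, which does not know the distribution, has long-run expected degradation within a constant factor of the clairvoyant optimum for every bounded distribution (Theorem~\ref{thm:iid}).

\item \emph{Long-Term Welfare:} For auction sequences whose data do not depend on earlier outcomes, we obtain a mechanism that is approximately efficient and truthful over the whole horizon. Its worst-case welfare gap has the optimal order among online mechanisms that allocate every download (Theorem~\ref{thm:welfare} and Proposition~\ref{prop:tight}).
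\end{itemize}

The results concern orders of growth for streams much longer than $D$. Our constants are large, and we make no claim about performance at today's buffer sizes.

\begin{table}[t]
\centering
\caption{Optimal long-run degradation per $D$ segments. The worst cases are for $Z\ge3$ evenly spaced bitrates in $[0,1]$, with $z$ as in~\eqref{eq:z}.}\label{tab}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|l|c|c|c|}
\hline
& Worst case, & Worst case, & I.i.d.\ uniform\\
Placement & deterministic & randomized & on $[0,1]$\\
\hline
In order & $\Theta(D)$ & $\Theta(D)$ & $\Theta(D)$\\
Batches & $\Theta(z\log_zD)$ & $\Theta(z\log_zD)$ & $\Theta(\log D)$ \cite{hu,hermansen}\\
\textbf{Sliding} & $\Theta(z\log_zD)$ & $\Theta(z)$ & $\Theta(1)$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} gives the model. Sections~\ref{sec:worst} and~\ref{sec:iid} treat arbitrary and i.i.d.\ bitrates. Section~\ref{sec:auction} returns to the auction, and Section~\ref{sec:end} concludes.

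\section{Related Work}\label{sec:related}

\subsection{Adaptive Bitrate Streaming}

Bitrate adaptation methods such as~\cite{huang,bola} reduce oscillation by changing the bitrate of the next segment. For CMS, Gao \emph{et al.}~\cite{gao} studied long-term welfare through Lyapunov optimization. Rajendran and Rubenstein~\cite{rajendran} smoothed playback by prefetching layers of a scalably coded video. In our model, each segment is fetched once, at a single bitrate, and the smoothing comes from the choice of its index.

\subsection{Online Sorting}

In online sorting, $n$ numbers in $[0,1]$ are placed irrevocably into $n$ cells, and the cost is the sum of the absolute differences between neighbors. Aamand \emph{et al.}~\cite{aamand} showed that the optimal deterministic cost is $\Theta(\sqrt n)$. Abrahamsen \emph{et al.}~\cite{abrahamsen} extended this to randomized algorithms. They also showed that the competitive ratio for the number of unequal neighbors is $\Theta(\log n)$, with or without randomization, already for three values. For i.i.d.\ uniform inputs, Hu~\cite{hu} proved a lower bound of $\Omega(\log n)$ and a nearly matching upper bound, and Hermansen~\cite{hermansen} achieved $O(\log n)$.

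Better bounds are known if cells may stay empty~\cite{abrahamsen,apv,hermansen} or items may be moved~\cite{recourse}. In reordering buffer management~\cite{rbm}, items wait before receiving a position, and the benchmark has no displacement limit. In our problem, every cell is filled and every position is assigned immediately and permanently. We are not aware of earlier work on this sliding-window version.

We reuse several ideas. The splitting subroutine and the counting of cells next to a given value come from~\cite{abrahamsen}. Long runs of an extreme value appear in the lower bounds of~\cite{aamand,abrahamsen}, and our batch algorithm is a two-level version of the one in~\cite{aamand}. The i.i.d.\ rule draws on Hu's adaptive allocation~\cite{hu}, on hierarchical greedy matching~\cite{kanoria}, and on the usual analysis of linear probing. Counting the cost threshold by threshold is also standard; see, e.g.,~\cite{recourse}. The main new ingredients are the randomly shifted copy in Mechanism~\ref{mech:shift} and the reduction to an assignment with upper and lower quotas in Mechanism~\ref{mech:stock}.

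\section{System Model}\label{sec:model}

\subsection{Crowdsourced Mobile Streaming}

We use the utility model of~\cite{tang}. User $m$ has a \emph{ladder} of bitrates $R_m^1<\dots<R_m^Z$. Apart from degradation, his utility for $\kappa$ segments at bitrates $\boldsymbol r$ is
\begin{equation}\label{eq:u0}
U_m^0(\boldsymbol r)=\sum_{i=1}^{\kappa}v_m(r_i)+V_m^{\mathrm B}(\kappa).
\end{equation}
The quality gain $v_m$ and the buffer filling gain $V^{\mathrm B}_m$ are non-decreasing, concave, and zero at zero. The downloader has a non-negative linear cost $c(r)$ per segment. All three functions may change between auctions. We assume $\max_r(v_m(r)-c(r))\ge0$, where $r$ ranges over the ladder. A drop from $r$ to $r'<r$ during playback costs $\lambda_m(r-r')$, where $\lambda_m>0$.

\subsection{Segment Placement}

Until Section~\ref{sec:auction} we consider one user and rescale his ladder to span $[0,1]$. His $t$-th download, called \emph{item} $t$, has bitrate (or \emph{value}) $x_t$. The playback positions $1,2,\dots$ are called \emph{slots}. Intervals of items or slots contain positive integers only.

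\begin{definition}[Placement]
A placement with window $D$ is a bijection $\pi$ of the positive integers with $|\pi(t)-t|\le D$ for all $t$. Slot $\pi(t)$ is played at bitrate $y_{\pi(t)}=x_t$. An \emph{online rule} chooses $\pi(t)$ from $x_1,\dots,x_t$ and its own random bits. A \emph{batch rule} is an online rule that maps each interval $(kD,(k+1)D]$ onto itself.
\end{definition}

The window constraint must hold for every outcome of the random bits, and the sequence $x$ does not depend on these bits.

After $t$ items, all slots up to $t-D$ are filled and all slots beyond $t+D$ are empty. We therefore let the user play slot $j$ when an in-order user would play slot $j+D$. This requires $D$ more segments of start-up delay and of storage, and it causes no other stall. The playback times and the number of buffered segments then do not depend on $\pi$.

\subsection{Problem Formulation}

On the first $T$ slots, let $S(T)$ be the number of \emph{switches}, i.e., of indices $j<T$ with $y_j\ne y_{j+1}$. The \emph{variation} and the \emph{degradation} are
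\[
V(T)=\sum_{j<T}|y_j-y_{j+1}|,\qquad L(T)=\sum_{j<T}(y_j-y_{j+1})^+ .
\]
Since $2L(T)=V(T)+y_1-y_T$, it suffices to study $V$. The \emph{worst-case rate} of a rule is $\limsup_{T\to\infty}\sup_x\E V(T)/T$. For $Z\ge3$ and $D\ge36$, we write
\begin{equation}\label{eq:z}
z=\min\{Z,\lfloor\sqrt D/2\rfloor\}.
\end{equation}
Thus $z\ge3$ and $4z^2\le D$. If $z<Z$, then also $D<4(z+1)^2<8z^2$. All constants hidden in asymptotic notation are absolute.

For a video with a known finite length $T$, one can follow a rule for $T-D$ items and then fill the remaining slots from left to right. This respects the window and affects only the last $2D$ slots.

\section{Placement for Arbitrary Bitrates}\label{sec:worst}

\subsection{Random-Shift Placement}

It is easy to fill three quarters of an array with few switches. The following deterministic subroutine, \textsc{Split}, partitions the array into intervals called \emph{territories}. Each territory belongs to one value and is filled from left to right. The first value initially owns the whole array. An item goes to a non-full territory of its value if there is one. Otherwise, we select a territory with the largest number $e$ of empty cells, make its last $\lceil e/2\rceil$ cells a new territory for the item's value, and place the item there.

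We regard an empty cell as holding a special symbol $\bot$.

\begin{lemma}[Partial Filling]\label{lem:split}
Suppose that \textsc{Split} places $3n/4$ items with at most $k$ distinct values into $n$ cells. Then at most $9k$ of the $n$ cyclically adjacent pairs of cells hold different symbols.
\end{lemma}

The proof is in Appendix~\ref{app:split}. The logarithm in online sorting comes from the last quarter. To fill that quarter, we run \textsc{Split} on a larger imaginary array and copy a random interval of it. Items that land outside this interval are passed on to the next part of the video.

\begin{mechanism}[Random-Shift Placement]\label{mech:shift}
Let $D\ge6$, and let $n$ be the largest power of two with $3n/2\le D$. Frame $k$ consists of the slots in $((k-1)n,kn]$. Each frame is first opened and then closed.
\begin{enumerate}
\item \emph{Opening:} Apply \textsc{Split} to frame $k$ with the first $3n/4$ items that arrive after the opening of frame $k-1$ ends and are not taken by its closing. For $k=1$, use the first $3n/4$ items.
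\item \emph{Closing:} As soon as the opening ends, run rounds $i=1,\dots,\log_2n-2$. In round $i$:
\begin{itemize}
\item Create an empty \emph{scratch array} with $n_i=n/2^i$ cells, and draw a fresh uniform shift $\sigma_i$ modulo $n_i$.
\item Link the $j$-th empty slot of the frame to scratch cell $\sigma_i+j$ modulo $n_i$.
\item Apply \textsc{Split} to the scratch array with all of the next $3n_i/4$ items. If an item lands in a linked cell, the closing takes it and puts it in the linked slot.
\end{itemize}
If a slot is still empty after these rounds, the closing takes the next item for it.
\end{enumerate}
\end{mechanism}

\begin{example}
Let $n=16$, so four slots are empty after the opening. If the next values are $a,b,a,b,a,a$, the first scratch array becomes $(a,a,a,a,b,b,\bot,\bot)$. With $\sigma_1=2$, the four slots receive $a,a,b,b$, and the first two copies of $a$ go to the next frame. With $\sigma_1=4$, two slots receive $b$ and two wait for round~2.
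\end{example}

\subsection{Competitiveness}

\begin{theorem}[Constant Ratio]\label{thm:switch}
For $D\ge6$, Mechanism~\ref{mech:shift} is an online rule with window $D$. For every fixed sequence $x$ and every $T$,
\[
\E S(T)\le304\,S^*(T+2D),
\]
where $S^*$ counts the switches of any placement of $x$ with window $D$. If $x$ has at most $Z$ distinct values, then also $\E S(T)\le57Z(T+D)/D$.
\end{theorem}

\begin{proof}
\emph{Feasibility.} Let $g_i$ be the number of empty slots of a frame before round $i$, so $g_1=n/4$. A slot stays empty in round $i$ exactly when its scratch cell does. Hence $g_{i+1}\le n_i/4=n_{i+1}/2$, so distinct slots are always linked to distinct cells. At most one slot is empty after the rounds.

A closing lasts for at most $\frac34(n-4)+1<3n/4$ items and takes exactly $n/4$ of them. By induction, the opening of frame $k$ ends with item $kn-n/4$, after the closing of frame $k-1$ has ended. Thus frame $k$ and its scratch arrays receive only items from
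\[
I_k=\big((k-1)n-n/4,\ kn+n/2\big].
\]
Every slot is filled, and every displacement is less than $3n/2\le D$.

\emph{One frame.} Let $Z_k$ be the number of distinct values in $I_k$. The contents of the scratch arrays are determined by $x$ alone, because the rounds occur at fixed times. Condition on everything before round $i$. Each empty slot is linked to a uniformly random cell, and a quarter of the cells stay empty. Therefore $\E g_i=n/4^i$.

Call two adjacent slots of the frame \emph{separated} in the first step (the opening or a round) after which their symbols differ. Every switch in the frame is separated in some step, since at most one slot is empty after the rounds. By Lemma~\ref{lem:split}, the opening separates at most $9Z_k$ pairs.

A pair separated in round $i$ consisted of two empty slots before that round. It is thus linked to a uniformly random cyclically adjacent pair of scratch cells. These cells differ with probability at most $9Z_k/n_i$, and there are at most $g_i$ candidate pairs. The expected number of switches inside the frame is therefore at most
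\begin{equation}\label{eq:frame}
9Z_k+\sum_{i\ge1}\frac{n}{4^i}\cdot\frac{9Z_k}{n/2^i}=18Z_k .
\end{equation}
Including the frame boundaries gives $\E S(T)\le19Z\lceil T/n\rceil$. Since $n\le D<3n$, the second claim follows.

\emph{Comparison.} A frame with $Z_k=1$ contains no switch. Since $I_k$ and $I_{k+1}$ overlap, a switch between frames $k$ and $k+1$ requires $Z_k\ge2$ or $Z_{k+1}\ge2$. Summing over $k\le\lceil T/n\rceil$,
\[
\E S(T)\le\sum_{k:\,Z_k\ge2}(18Z_k+2)\le38\sum_k(Z_k-1).
\]
Any placement with window $D$ puts the items of $I_k$ into the interval obtained by extending $I_k$ by $D$ on each side. It has at least $Z_k-1$ switches there. These intervals are translates by multiples of $n$ of an interval of length $7n/4+2D<8n$, and they end by slot $T+2D$. Each switch is thus counted at most eight times, so $\sum_k(Z_k-1)\le8S^*(T+2D)$.
\end{proof}

Intuitively, the unfilled part shrinks by a factor of four per round, while the scratch array shrinks by a factor of two. The frame therefore inherits a geometrically decreasing share of the scratch array's switches.

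\subsection{Optimal Worst-Case Degradation}

We next show that a deterministic rule cannot exploit the overlap. For a finite ladder, let $\beta$ be the least worst-case variation of a deterministic online algorithm that places $D$ items into $D$ cells.

\begin{proposition}[Deterministic Rules]\label{prop:det}
For every finite ladder in $[0,1]$, every deterministic online rule with window $D$ has worst-case rate at least $\beta/(3D)$. Some deterministic batch rule has worst-case rate at most $(\beta+1)/D$.
\end{proposition}

\begin{proposition}[One Batch]\label{prop:batch}
Let $Z\ge3$ and $D\ge36$. Every ladder of $Z$ points has $\beta=O(z\log_zD)$. For the evenly spaced ladder, there is an input distribution on which every online algorithm that places $D$ items into $D$ cells has expected variation $\Omega(z\log_zD)$.
\end{proposition}

\begin{proposition}[Randomized Rules]\label{prop:rand}
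For $Z\ge3$ evenly spaced bitrates and $D\ge36$, every online rule with window $D$ has worst-case rate at least $z/(144D)$.
\end{proposition}

The proofs are in Appendices~\ref{app:det}--\ref{app:rand}. Proposition~\ref{prop:batch} interpolates between the known costs $\Theta(\log D)$ for a fixed ladder~\cite{abrahamsen} and $\Theta(\sqrt D)$ for unrestricted values~\cite{aamand}. It improves the bound $O(Z\log D)$ that follows from~\cite{abrahamsen}.

\begin{theorem}[Worst-Case Rates]\label{thm:rate}
Let $Z\ge3$ and $D\ge36$. For every ladder of $Z$ points, a randomized online rule with window $D$ satisfies
\begin{equation}\label{eq:rate}
\E V(T)\le65z(T+D)/D\quad\text{for all $x$ and $T$}.
\end{equation}
For the evenly spaced ladder, the optimal worst-case rate is $\Theta(z/D)$ among randomized rules. It is $\Theta(z\log_zD/D)$ among deterministic rules, and also among randomized batch rules.
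\end{theorem}

\begin{proof}
If $Z=z$, use Mechanism~\ref{mech:shift} and $V\le S$. Otherwise, divide $[0,1]$ into $z$ equal intervals and apply the mechanism to the index of the interval containing $x_t$. Neighbors with equal indices differ by at most $1/z\le8z/D$. In both cases Theorem~\ref{thm:switch} gives~\eqref{eq:rate}, and Proposition~\ref{prop:rand} gives the matching lower bound.

The deterministic rate follows from Propositions~\ref{prop:det} and~\ref{prop:batch}, and a batch rule attains it. For the lower bound on randomized batch rules, draw the batches independently from the distribution in Proposition~\ref{prop:batch}.
\end{proof}

With three bitrates, a clairvoyant user can sort each batch and make at most three switches per batch. Since $S\ge V$, we obtain the following contrast with Theorem~\ref{thm:switch}.

\begin{corollary}\label{cor}
Every deterministic rule and every randomized batch rule has competitive ratio $\Omega(\log D)$ for switches, even with three bitrates and an additive term depending on $D$.
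\end{corollary}

\section{Placement for I.I.D.\ Bitrates}\label{sec:iid}

Now let the $x_t$ be independent with an unknown distribution function $F$ on $[0,1]$. We seek a bound that does not grow with the number of bitrates.

\subsection{Assignment with Quotas}

We divide the values into $\Theta(D)$ \emph{bins} of similar probability and reserve a constant number of slots for each. An item's \emph{home} is the bin containing it. A bin that receives too many items runs out of slots, and one that receives too few leaves a slot empty for too long. The next lemma prevents both events by reassigning some items. Its proof is in Appendix~\ref{app:quota}.

\begin{lemma}[Quotas]\label{lem:quota}
Let $M\ge2$ be a power of two. Suppose that $33M$ items have i.i.d.\ homes in $\{1,\dots,M\}$. There is a deterministic online assignment of items to bins, depending only on $M$ and the observed homes, with the following properties.
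\begin{enumerate}
\item For every input, each bin is assigned between $1$ and $133$ items.
\item Suppose that each home has probability in $[1/(2M),2/M]$. Then, for each $b$, in expectation at most $3$ items have their home and their assigned bin on different sides of the boundary between $b$ and $b+1$.
\end{enumerate}
\end{lemma}

\begin{mechanism}[Restocking Placement]\label{mech:stock}
If $D<8778$, place the items in order. Otherwise, let $M$ be the largest power of two with $4389M\le D$. Give each item an independent uniform key, and order the pairs (value, key) lexicographically.
\begin{enumerate}
\item \emph{Learning:} Let $k_0=\lceil12\ln M\rceil$. Place the first $N=k_0M-1$ items in order. Their pairs of ranks $k_0,2k_0,\dots,(M-1)k_0$ divide all pairs into $M$ consecutive bins.
\item \emph{Initial Stock:} Label the next $133M$ slots with $133$ copies of each bin number, in increasing order.
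\item \emph{Placement:} Divide the remaining items into epochs of $33M$ items, and apply Lemma~\ref{lem:quota} afresh in each epoch. An item assigned to bin $b$ takes the earliest empty slot labeled $b$.
\item \emph{Restocking:} After each epoch, sort its $33M$ assigned bin numbers in increasing order, and use them to label the next $33M$ unlabeled slots.
\end{enumerate}
\end{mechanism}

\subsection{Competitiveness}

Define
\[
\Lambda=\int_0^1\min\{F(u),\,1-F(u),\,1/D\}\,\mathrm du\ \le\ 1/D .
\]

\begin{theorem}[I.I.D.\ Bitrates]\label{thm:iid}
For $D\ge2$, Mechanism~\ref{mech:stock} is an online rule with window $D$. For i.i.d.\ values with any distribution on $[0,1]$, it satisfies
\[
\E V(T)=O(\Lambda T+D\log D).
\]
Every placement with window $D$, even one that depends on the entire sequence, satisfies $\E V(T)\ge\Lambda T/24-1/8$.
\end{theorem}

\begin{proof}
Let $C_u$ be the number of $j<T$ for which exactly one of $y_j,y_{j+1}$ exceeds $u$. Then $V(T)=\int_0^1C_u\,\mathrm du$. Put $q(u)=\min\{F(u),1-F(u)\}$. Each pair counted by $C_u$ contains an item on the less likely side of $u$, and this item is among the first $T+D$. Hence every placement has
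\begin{equation}\label{eq:rare}
\E C_u\le2q(u)(T+D).
\end{equation}
This proves the upper bound for $D<8778$. For the next three steps, let $D\ge8778$.

\emph{Feasibility.} Number the items and slots from the end of the learning step, and put $n=33M$. At the start of each epoch, every bin has exactly $133$ empty labeled slots. By the upper quota, every item finds a slot. By the lower quota, every labeled slot is filled within $133$ epochs.

The initial slots lie in $(0,133M]$ and receive items from $(0,133n]$. The slots labeled after epoch $k$ lie in $(133M+(k-1)n,\,133M+kn]$ and receive items from $(kn,(k+133)n]$. All displacements are thus at most $133n=4389M\le D$.

\emph{Learning.} The keys make the distribution of pairs atomless. The probability of each bin is therefore distributed as the $k_0$-th smallest of $N$ independent uniform variables. It is below $1/(2M)$ with probability $\Pr[\mathrm{Bin}(N,1/(2M))\ge k_0]$, and above $2/M$ with probability $\Pr[\mathrm{Bin}(N,2/M)\le k_0-1]$. By Chernoff bounds, each is at most $e^{-k_0/6}\le M^{-2}$. Thus, except with probability $2/M$, the bins meet the condition of Lemma~\ref{lem:quota}. The exception contributes at most $2T/M$ to $\E C_u$.

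\emph{One threshold.} Fix $u$ and bins that meet the condition. There is a bin $b$ such that all lower bins have values at most $u$ and all higher bins have values above $u$. Compare the indicators of ``$y_j>u$'' and ``slot $j$ has a label above $b$.''

The second indicator changes at most twice per restocking, since the new labels are sorted. The two indicators disagree only if the item in slot $j$ has home $b$ or was assigned across the boundary between $b$ and $b+1$. An epoch has at most $66+3$ such items in expectation, and each adds at most two changes. Consequently,
\[
\E C_u\le\frac{140T}{n}+\frac{2T}{M}+O(N)=O(T/D+D\log D).
\]
Taking the smaller of this bound and~\eqref{eq:rare}, and integrating over $u$, proves the upper bound.

\emph{Lower bound.} The $D$ items in $((3k+1)D,(3k+2)D]$ must occupy slots in $(3kD,(3k+3)D]$. The variation on these slots is at least the range of these items. The items fall on both sides of $u$ if the first is on the more likely side and some other is not. This has probability at least
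\[
\tfrac12\big(1-(1-q(u))^{D-1}\big)\ge\tfrac18\min\{Dq(u),1\}.
\]
The expected range is thus at least $D\Lambda/8$. The first $T$ slots contain $\lfloor T/(3D)\rfloor$ disjoint such intervals, and $D\Lambda\le1$.
\end{proof}

\section{Auction with Segment Placement}\label{sec:auction}

\subsection{Mechanism}

We recall the efficient Vickrey-score auction for $K$ segments~\cite{tang}. For each $\kappa\le K$, a bidder submits bitrates and a price, and his score is the price minus the downloading cost. The $K$ largest marginal scores win. A winner pays his downloading cost plus the marginal scores that he displaces. Suppose that the marginal scores are non-negative and non-increasing. Then it is optimal to bid \emph{truthfully}, i.e., to choose bitrates that maximize utility minus cost and to report the utility as the price. Truthful bids maximize the welfare of that auction \cite[Propositions~3 and~4, Theorem~2]{tang}.

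\begin{mechanism}[Auction with Placement]\label{mech:auction}
Each downloader runs the efficient Vickrey-score auction. Bidders compute their truthful bids from $U_m^0$ in~\eqref{eq:u0}. Each user chooses the indices of the segments he wins by the rule satisfying~\eqref{eq:rate}.
\end{mechanism}

No new message is needed. The $\kappa$-th marginal score is now
\[
\max_r\,(v_m(r)-c(r))+V_m^{\mathrm B}(\kappa)-V_m^{\mathrm B}(\kappa-1),
\]
which is automatically non-negative and non-increasing. The cited results therefore apply to $U^0_m$.

\subsection{Efficiency and Truthfulness}

Fix a horizon of $A$ auctions, in which user $m$ wins $T_m$ segments. Under every mechanism, we charge him the degradation loss on the first $(T_m-D)^+$ slots, which are sure to be filled. In Mechanism~\ref{mech:auction} the bids do not depend on the placements. By~\eqref{eq:rate}, his expected loss is thus at most
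\begin{equation}\label{eq:eps}
\varepsilon_m=65\,\lambda_m(R_m^Z-R_m^1)\,zT_m/D .
\end{equation}
This holds even if earlier allocations and bitrates affect later buffer gains and auction times. To compare different mechanisms or bidding strategies, however, we need to exclude this feedback.

\begin{assumption}[Exogenous Auctions]\label{ass}
The bidder sets, segment numbers, costs, and functions $U_m^0$ of the successive auctions are fixed in advance. They may be arbitrary and are revealed online.
\end{assumption}

Under this assumption, let $W^0$ be the sum over the $A$ auctions of the largest welfare attainable without degradation loss. No mechanism can exceed $W^0$.

\begin{theorem}[Long-Term Guarantees]\label{thm:welfare}
Let $Z\ge3$ and $D\ge36$, and suppose that Assumption~\ref{ass} holds. Define $\varepsilon_m$ by~\eqref{eq:eps} for the truthful run of Mechanism~\ref{mech:auction}. This run has expected welfare at least $W^0-\sum_m\varepsilon_m$. If the others bid truthfully, user $m$ gains at most $\varepsilon_m$ in expectation from any change of his bids and placements, even if he knows the future.
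\end{theorem}

\begin{proof}
Each auction maximizes its degradation-free welfare, so~\eqref{eq:eps} gives the first claim. By Assumption~\ref{ass}, a deviation by $m$ changes neither his later functions $U_m^0$ nor the others' bids. In every auction, the truthful bid maximizes $U_m^0$ minus his payment. A deviation can therefore help only by reducing his degradation loss. This loss is non-negative after the deviation and has expectation at most $\varepsilon_m$ without it.
\end{proof}

A mechanism could also smooth playback by distorting the bitrates. The next result, proved in Appendix~\ref{app:tight}, shows that this does not improve the worst-case order.

\begin{proposition}[Tightness]\label{prop:tight}
Let $D\ge36$ and $K=1$. Consider one bidder with $Z\ge3$ evenly spaced bitrates, and put $\mu=\lambda(R^Z-R^1)$. There is a quality function $v$ with the following property. For every online mechanism with window $D$ that allocates every download, the worst-case expected gap to $W^0$ per auction, over cost sequences fixed in advance, is $\Omega(\mu z/D)$ as $A\to\infty$. It is $\Omega(\mu z\log_zD/D)$ if the mechanism is deterministic, and $\Omega(\mu)$ if it places segments in order.
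\end{proposition}

\section{Conclusion}\label{sec:end}

Letting an auction winner choose the index of his segment turns quality degradation into online sorting in a sliding window. On long streams, this problem admits constant competitive ratios in two settings where a fixed array forces a logarithm: switches on arbitrary sequences, with randomization, and degradation on i.i.d.\ sequences. It remains open to obtain constants that are useful for small buffers, and to extend the efficiency guarantee to auctions coupled through buffer levels and downloading times.

\appendices

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

A value acquires a territory only when all its territories are full. Hence at most $k$ territories are non-full at any time. Before each insertion more than $n/4$ cells are empty, so a territory that is split has $e\ge n/(4k)$ empty cells.

The new territory has $\lceil e/2\rceil$ cells. The old one keeps $\lfloor e/2\rfloor$ empty cells and at least one filled cell. Thus every territory always has at least $n/(8k)$ cells, and there are at most $8k$ territories. At most $k$ of them have an empty tail. The array is therefore a union of at most $9k$ intervals, each holding a single symbol. \qed

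\section{Proof of Proposition~\ref{prop:det}}\label{app:det}

Running an optimal algorithm on each batch gives the upper bound, since each batch boundary costs at most $1$.

Filling $D$ cells from a finite ladder is a finite game of perfect information. By backward induction, the adversary has a strategy that forces variation at least $\beta$ against every sequence of placements.

Fix a deterministic rule. The slots in $J_k=((3k+1)D,(3k+2)D]$ are empty after $3kD$ items and full after $(3k+3)D$ items. In between, we play the adversary's strategy on $J_k$. We repeat its current value until the rule places a copy in $J_k$, and we treat that placement as the reply. Once $J_k$ is full, we present arbitrary values until the next period begins.

Every $J_k$ then has variation at least $\beta$. Since the rule is deterministic, the resulting sequence can be fixed in advance. \qed

\section{A Lower Bound for One Stage}\label{app:stage}

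The evenly spaced ladder of $Z$ points contains $z$ evenly spaced points that span at least half of $[0,1]$: take steps of $\lfloor(Z-1)/(z-1)\rfloor$ rungs. At the price of a factor of two, we may thus prove lower bounds for $\mathcal E=\{0,\frac1{z-1},\dots,1\}$. We use random inputs, so it suffices to consider deterministic algorithms.

Consider a finite or one-way infinite array with finitely many, and at least one, filled cells. Read their values from left to right, skipping empty cells. Let $\Phi$ be the variation of this list and $\Psi$ its number of switches. Neither decreases when an item is inserted, and the potential $P=\Phi+\Psi/z$ satisfies $P\le2\Phi$. A \emph{gap} is a maximal interval of empty cells. Its \emph{ends} are the values in the one or two adjacent cells.

A \emph{stage with parameter} $s\ge0$ draws independent uniform $\nu\in\{0,\dots,2z-1\}$ and $b\in\{0,1\}$. It presents $\nu$ identical \emph{sweeps}, each containing $2s+1$ copies of every value in $\mathcal E$. It then presents a \emph{run} of copies of $b$.

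\begin{lemma}[One Stage]\label{lem:stage}
Suppose that, for all $\nu$ and $b$, the gaps that exist at the start of the run and receive none of its items have at most $s$ cells in total. Then the stage increases $P$ by at least $z/12$ in expectation.
\end{lemma}

\begin{proof}
Call a value $v$ \emph{light} if the gaps with an end $v$ have at most $2s$ cells in total, and \emph{heavy} otherwise. Let $a_r$ be the number of light values after $r$ sweeps. Since the algorithm is online, $a_r$ is the same for all $\nu\ge r$ and both values of $b$.

\emph{Sweep $r+1$ increases $\Psi$ by at least $a_r$.} Fix a light value $v$, and consider the set of cells in gaps with an end $v$. Inserting another value cannot enlarge this set. Inserting $v$ into one of its cells makes it strictly smaller. Hence one of the $2s+1$ copies of $v$ enters a gap with no end $v$, which increases $\Psi$.

\emph{A run increases $\Phi$.} Put $w(v)=\min\{v,1-v\}$. Inserting copies of $b$ into a gap with ends $v\le v'$ increases $\Phi$ by $2v$ if $b=0$ and by $2(1-v')$ if $b=1$. The average is at least $w(v)+w(v')$. For a gap with a single end $v$, the average is $1/2\ge w(v)$.

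The gaps missed for at least one choice of $b$ have at most $2s$ cells in total. So every heavy value is an end of a gap that is entered for both choices of $b$. Given $\nu=r$, the run thus increases $\Phi$ in expectation by at least $\omega-a_r/2$, where
\[
\omega=\sum_{v\in\mathcal E}w(v)=\frac{\lfloor(z-1)^2/4\rfloor}{z-1}\ge\frac z6
\quad\text{for }z\ge3.
\]

For $r<z$ we have $\Pr[\nu>r]\ge1/2$ and $\Pr[\nu=r]=1/(2z)$. The expected increase of $P$ is therefore at least
\[
\sum_{r=0}^{z-1}\Big(\frac{a_r}{2z}+\frac{\omega-a_r/2}{2z}\Big)\ge\frac\omega2\ge\frac z{12}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:batch}}\label{app:batch}

\emph{Lower bound.} Let $Q=4z^2\le D$ and $J=\lfloor\log_QD\rfloor$. Since $J\ge1$ and $Q\le z^4$, we have $J\ge\frac18\log_zD$. Present zeros until $Q^J-1$ cells are empty. For $j=J,\dots,1$, present an independent stage with $s=Q^{j-1}-1$, ending its run when $s$ cells are empty.

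This stage has $(Q-1)(s+1)$ items. Its sweeps fit, because they use at most $(2z-1)z(2s+1)\le(Q-1)(s+1)$ items. Gaps missed by the run remain empty, so Lemma~\ref{lem:stage} applies. The expected final variation on $\mathcal E$ is at least $Jz/24$.

\emph{Upper bound.} If $Z>z$, round each value to the midpoint of one of $z$ equal intervals. This changes the variation by at most $D/z\le8z$. We may therefore assume that there are at most $z$ values. Let $G=\max\{9,\lceil\sqrt z\rceil\}$, and divide $[0,1]$ into $G$ equal intervals, called \emph{groups}.

We work in passes while the number $g$ of empty cells exceeds $3G^2$. A pass lists the empty cells from left to right. It cuts the list into at most $G^3$ \emph{blocks} of $\ell=\lceil g/G^3\rceil$ cells, and into at most $G^2$ \emph{superblocks} of $G$ consecutive blocks. The last of each may be shorter.

Each value fills its current block from left to right. When it needs a block, it takes the next one in its group's current superblock. When a group needs a superblock, it takes an unassigned one. If none is left, the pass ends, and the pending item is carried over. Once $g\le3G^2$ at the end of a pass (or at the outset), we fill the rest arbitrarily.

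At the end of a pass, the empty cells form at most $G^2+G$ intervals of the list: one block tail per value and one superblock tail per group. Their number is at most
\[
G^2(\ell-1)+G^2\ell\le2g/G+G^2 .
\]
This is at most $3g/G\le g/\sqrt G$ if $g\ge G^3$, and at most $3G^2$ otherwise. Hence there are at most $2\log_GD+1$ passes.

Charge each pair of adjacent cells to the first pass that fills one of them. The two cells are consecutive in the list of that pass. At most $G^2$ charged pairs cross a superblock boundary, and at most $2(G^2+G)$ have only one cell filled in the pass. Each of these costs at most $1$. Among the other charged pairs, at most $G^3$ cross a block boundary, and each costs at most $1/G$. The rest cost nothing.

A pass is thus charged at most $5G^2$, and the uncharged pairs cost at most $3G^2$ in total. Since $z\le G^2=O(z)$, the variation is $O(z\log_zD)$. \qed

\section{Proof of Proposition~\ref{prop:rand}}\label{app:rand}

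Present one zero and then independent stages with $s=0$, each having exactly $3D$ items. The sweeps of a stage use fewer than $2z^2\le D/2$ items, so its run has at least $2D+1$ items.

Suppose that a run starts after item $t$. All slots beyond $t+D$ are empty, so every gap contains a slot at most $t+D+1$. That slot is filled once $t+2D+1$ items have arrived. The run therefore enters every gap, and Lemma~\ref{lem:stage} applies.

After $k$ stages, $\E\Phi\ge kz/24$, and all filled slots are at most $(3k+1)D+1$. The worst-case rate on $\mathcal E$ is thus at least $z/(72D)$. Passing to the original ladder loses at most a factor of two. \qed

\section{Proof of Lemma~\ref{lem:quota}}\label{app:quota}

Write $M=2^h$. A \emph{level-$i$ block} is a set of bins of the form $(a2^i,(a+1)2^i]$. Divide the items into consecutive phases $0,\dots,h$. Phase $i<h$ has $8(i+1)M/2^i$ items. These numbers sum to less than $32M$, which leaves more than $M$ items for phase $h$.

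Initially all bins are \emph{uncovered}. In phase $i$, an item inspects the level-$i$ block containing its home. If this block has an uncovered bin, the item is assigned to the first such bin, which becomes covered. Otherwise the item is \emph{surplus}. It is then assigned to a bin nearest to its home among those with fewer than $132$ surplus items.

Such a bin always exists, since $132M>33M$. Phase $h$ covers all remaining bins. This proves the first property. For the second, we bound the two kinds of items separately.

\emph{Covering items.} For a level-$i$ block $I$ with $i<h$, let $N_I$ be the number of phase-$i$ items with home in $I$. Let $e_I$ be the number of uncovered bins in $I$ after phase $i$. If $I'$ and $I''$ are the halves of $I$, then
\[
e_I=(e_{I'}+e_{I''}-N_I)^+,
\]
and $e_I=(1-N_I)^+$ at level $0$. The variable $N_I$ is binomial with mean at least $4(i+1)$. Hence $\E2^{-N_I}\le e^{-2(i+1)}\le4^{-(i+1)}$.

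We use the following facts from~\cite{na}. Multinomial counts, and unions of independent families of such counts, are negatively associated. Consequently, two non-increasing functions of disjoint subfamilies have non-positive covariance.

The variables $e_{I'}$ and $e_{I''}$ are such functions of the counts indexed by phase and home. Moreover, $N_I$ is independent of the earlier phases. Thus
\[
\E2^{e_I}\le1+\E2^{e_{I'}}\cdot\E2^{e_{I''}}\cdot4^{-(i+1)} .
\]
At level $0$ we have $\E2^{e_I}\le2$. Induction gives $\E2^{e_I}\le1+4^{-i}$, and so $\E e_I\le4^{-i}$.

A covering item of phase $i$ can cross a given boundary only if $i\ge1$ and the item lies in the level-$i$ block $I$ that straddles this boundary. There are at most $e_{I'}+e_{I''}$ such items. Summing over the phases gives at most $\sum_{i\ge1}2\cdot4^{-(i-1)}=8/3$ in expectation.

\emph{Surplus items.} Call a bin \emph{full} if it has $132$ surplus items. If a surplus item crosses the boundary after $b$ from left to right, then $b$ is full. Let $I$ be the maximal interval of bins that contains $b$ and is full after the last item.

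The bins adjacent to $I$ are never full, so no surplus item passes over them. Hence the items crossing the boundary from left to right are assigned to at most $|I|$ bins, and there are at most $132|I|$ of them. For the same reason, all $132|I|$ surplus items assigned in $I$ have their homes in $I$.

A fixed interval of $\ell$ bins is home to at most $66\ell$ items in expectation. By a Chernoff bound, it is home to at least $132\ell$ items with probability at most $e^{-22\ell}$. At most $\ell$ such intervals contain $b$. The expected number of crossings from left to right is therefore at most $132\sum_{\ell\ge1}\ell^2e^{-22\ell}<1/6$. The other direction is symmetric, and $8/3+2/6=3$. \qed

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Let $\delta$ be the spacing of the ladder and $\alpha=\lambda/\delta$. Take $v(r)=\alpha r(2R^Z-r)$, which is non-decreasing and concave on $[0,R^Z]$, and fix any $V^{\mathrm B}$. Given a sequence $x$ of (unscaled) ladder points, let auction $t$ have the cost $c_t(r)=2\alpha(R^Z-x_t)r$. Then
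\[
v(r)-c_t(r)=\alpha x_t^2-\alpha(r-x_t)^2 .
\]
Choosing the ladder point $r_t$ instead of $x_t$ thus loses at least $\lambda|r_t-x_t|$.

The mechanism's choice of slots is an online rule for $x$, since $c_t$ and $x_t$ determine each other. Let $L^r$ and $L^x$ be the degradation on the first $A-D$ slots when item $t$ has bitrate $r_t$ and $x_t$, respectively. Changing one entry by $\eta$ increases the degradation by at most $|\eta|$. Hence the gap to $W^0$ is at least
\[
\lambda\sum_{t\le A}|r_t-x_t|+\lambda L^r\ \ge\ \lambda L^x\ \ge\ \frac\mu2\big(V(A-D)-1\big),
\]
where $V$ is the variation of the rescaled sequence $x$ under this rule.

The first two claims now follow from the lower bounds in Propositions~\ref{prop:det}--\ref{prop:rand}, whose proofs apply to every sufficiently long horizon. For the third, let $x$ alternate between $R^1$ and $R^Z$. \qed

\end{document}
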